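# Optimal change-point estimation in derivatives from a vanishing fraction of the sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A jump in the first derivative (a kink) of a regression function, with smoothness $s$ elsewhere, can be located from $n$ equispaced observations at the minimax rate $n^{-s/(2s+1)}$. We show that almost all of these observations can be left unread. We assume Gaussian errors, known smoothness $s>1$, and a single interior kink whose size is bounded above and below.

Reading $m_*=n^{2s/(2s+1)}$ observations in a fixed number of rounds, two if $s\ge2$, gives the full-sample rate in $O(m_*)$ operations. No sequential scheme achieves this with $o(m_*)$ observations. Any budget $m$ with $m/m_*\to\infty$ preserves the minimax risk itself, asymptotic constant included. If $m\to\infty$ and $m/m_*\to0$, the minimax root mean square error is asymptotically $2\sigma/(a\sqrt m)$, where $\sigma$ is the noise level and $a$ the smallest jump size. We also find the minimax rate for every budget, every number of rounds and a jump in a derivative of any order.

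# 1 Introduction

## 1.1 Aims and motivations

Cheng and Raimondo (2008), hereafter [CR], give a kernel estimator of a kink with accuracy $O(n^{-s/(2s+1)})$. It uses all $n$ observations, and its rate cannot be improved. We ask how many observations this accuracy really requires, and what is the best accuracy available from fewer. The question matters for long records, where access to the data is the main cost. It also matters for experiments in which the grid lists the possible settings and each measurement is expensive.

## 1.2 Model and assumptions

We work with the regression form of the model of [CR],
$$Y_i=f(x_i)+\sigma\xi_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1}$$
where $\sigma>0$ and the $\xi_i$ are independent $N(0,1)$ variables. Fix an integer $\alpha\ge1$ and a real $s>1$, and put
$$\beta=s+\alpha-1,\qquad \ell=\lceil\beta\rceil-1\ge\alpha,\qquad [g]_\beta=\sup_{x\ne y}\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|}{|x-y|^{\beta-\ell}} .$$
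Given $L>0$, $0<a\le M$ and $0<b<1/2$, let $\mathcal F$ consist of the functions on $[0,1]$ of the form
$$f(x)=g(x)+D(x)\mathbf 1\{x>\theta\},\qquad D(x)=\sum_{j=\alpha}^{\ell}J_j\frac{(x-\theta)^j}{j!}, \tag{2}$$
with $[g]_\beta\le L$, $\theta\in[b,1-b]$ and $J\in\mathcal J=\{J:|J_\alpha|\ge a,\ \max_j|J_j|\le M\}$.

Thus $f^{(\alpha)}$ jumps at $\theta$, and higher derivatives may jump there too. The main case in [CR] is $\alpha=1$ with an integer $s\ge2$ and $|f^{(s)}|\le L$ away from $\theta$.

An **$(m,R)$-procedure** reads at most $m$ observations in at most $R$ rounds and then returns an estimate $\hat\theta$. The batch $B_r$ of new indices read in round $r$ may depend on earlier rounds. Independent randomisation is allowed, and $R=\infty$ means fully sequential sampling. For a fixed $p\ge1$, write $\|X\|_p=(E_f|X|^p)^{1/p}$ and define
$$\mathcal R(n,m,R)=\inf_{(m,R)\text{-procedures}}\ \sup_{f\in\mathcal F}\|\hat\theta-\theta\|_p .$$
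The usual full-sample minimax risk is $\mathcal R(n)=\mathcal R(n,n,1)$.

Constants $c,C$ may depend on $\alpha,s,a,b,L,M,\sigma,p$. They never depend on $f,n,m$ or $R$.

## 1.3 Results and contribution

Let
$$q=\frac{s}{2\beta+1},\qquad \rho_R=q+q^2+\dots+q^R,\qquad m_*=n^{2\beta/(2\beta+1)} .$$
Let $R_*$ be the smallest $R$ with $\rho_R>s/(2\beta)$. It is finite because $\rho_\infty=s/(2\beta+1-s)$ and $s>1$. It is at least 2, and it equals 2 whenever $s\ge2$. From $\rho_R=q(1+\rho_{R-1})$ we get
$$\rho_{R_*-1}>1/(2\beta). \tag{3}$$

**Theorem 1.** *Uniformly in $1\le m\le n$ and $1\le R\le\infty$,*
$$\mathcal R(n,m,R)\asymp n^{-q}+m^{-s/(2\beta)}+m^{-\rho_R}. \tag{4}$$
*The upper bound is attained in $O(m)$ arithmetic operations, without knowledge of $a,b,L,M$ or $\sigma$.*

At $m=n$ this is the rate stated in [CR] (their (26) and Remark 4). With one round, that rate needs a positive fraction of the sample. With $R\ge R_*$ rounds, it is attainable if and only if $m\gtrsim m_*$. Slightly more observations remove even the loss in the constant.

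**Theorem 2.** *If $R\ge R_*$, $n\to\infty$ and $m/m_*\to\infty$, then $\mathcal R(n,m,R)/\mathcal R(n)\to1$.*

Below the threshold, the risk for a first-order kink is explicit.

**Theorem 3.** *Let $\alpha=1$, $p=2$, $R\ge R_*$, $m\to\infty$ and $m/m_*\to0$. Then*
$$\mathcal R(n,m,R)=(1+o(1))\,\frac{2\sigma}{a\sqrt m}.$$
*This is attained by a procedure that depends only on $n,m,s$. For this procedure, $\sqrt m\,J_1(\hat\theta-\theta)/(2\sigma)$ converges in law to $N(0,1)$, uniformly over $\mathcal F$.*

In this range, therefore, $m$ well placed observations give accuracy $m^{-1/2}$ for every $s>1$. Equispaced observations give only $m^{-s/(2s+1)}$.

## 1.4 Related work

The zero-crossing-time technique and the full-sample minimax rates are due to Goldenshluger, Tsybakov and Zeevi (2006), hereafter [GTZ]. Later work treats adaptation (Goldenshluger et al., 2008), dependent data (Wishart and Kulik, 2010), and asymptotic normality and confidence sets (Bengs and Holzmann, 2019). All of these use the whole sample. One-sided estimators for change-points appear in Müller (1992) and Huh and Carrière (2002).

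For a jump in $f$ itself, sampling near a pilot estimate was studied by Hall and Molchanov (2003) and Lan, Banerjee and Michailidis (2009). The work closest to ours is Lu, Banerjee and Michailidis (2017), who recover the full-sample rate from a subsample when $f$ is piecewise constant. Two-stage designs also give root-$m$ estimates of an inverse regression function (Tang, Banerjee and Michailidis, 2011). We borrow the zoom-in idea from these papers. For a kink, the unknown smooth part of $f$ determines the rate, the budget and the number of rounds. We are not aware of earlier versions of Theorems 1–3 with $m<n$.

The proofs use three further known devices: Gaussian sample duplication (Nemirovski, 2000), logarithmic cut-off functions, and nested priors of the kind used for batched optimisation (Duchi, Ruan and Yun, 2018).

## 1.5 Paper organisation

Section 2 presents the kernels and two auxiliary tools. Section 3 describes the estimators. Section 4 discusses cost and scope. All proofs are in Section 5.

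# 2 One-sided kernels for kink estimation

Split the design into $R_*$ subgrids according to $i \bmod R_*$. Round $r$ of our algorithm uses subgrid $r$, so different rounds see independent errors.

## 2.1 Kernel estimation from one cell

Let $I=(u,u+h]\subset(0,1]$ and $\ell+1\le k\le nh/R_*$. Starting from the first point of a given subgrid in $I$, read $k$ points that are $\lfloor nh/(R_*k)\rfloor$ subgrid steps apart. These points lie in $I$ and span a length of at least $h/4$.

The **$k$-point fit on $I$** is the least squares polynomial $\hat g_I$ of degree $\ell$ for these observations. Its derivatives are linear estimators with polynomial kernels.

**Lemma 1.** *Suppose that $f=\phi$ on $I$, where $\phi$ is $g$ or $g+D$. Then, for $0\le d\le\ell$ and all $x\in[0,1]$ within $6h$ of $I$,*
$$|(\hat g_I-\phi)^{(d)}(x)|\le Ch^{-d}\,(h^\beta+k^{-1/2}V).$$
*Here $V\ge0$ depends only on the errors at the points read, and $\|V\|_\nu\le C_\nu$ for all $\nu\ge1$.*

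## 2.2 A separation lemma

The difference of two fits on opposite sides of $\theta$ estimates $D$, and $D^{(\alpha-1)}$ crosses zero at $\theta$.

**Lemma 2.** *There is $c_0>0$ with the following property. Let $A\ni\theta$ be an interval of length at most $c_0$, and let $\hat D$ be a polynomial. If $\hat\theta$ minimises $|\hat D^{(\alpha-1)}|$ over a finite $\delta$-net of $A$, then*
$$|\hat\theta-\theta|\le C\Big(\delta+\sup_A|(\hat D-D)^{(\alpha-1)}|\Big).$$

**Remark 1.** We use one-sided fits because higher derivatives may jump. Take $f=a(x-\theta)_++(x-\theta)_+^2/2$ and the kernel (12) of [CR]. Direct integration shows that their probe equals $k_h(\theta)=-315/(512h)$. The bound $O(h^{s-3})$ in their Lemma 1(a) therefore needs $J_2=0$ when $s=3$. Theorem 1 shows that their rate does hold on the whole class (2).

## 2.3 A slowly varying taper

Fix a smooth even function $\psi$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put
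$$\chi_N(y)=\frac1N\sum_{k=0}^{N-1}\psi(y/2^k).$$
This function equals 1 on $[-1,1]$ and vanishes outside $[-2^N,2^N]$. For large $N$, multiplying by it costs almost no smoothness.

**Lemma 3.** *For any function $v$ on an interval containing $0$ with $[v]_\beta<\infty$,*
$$[\chi_Nv]_\beta\le[v]_\beta+\frac CN\Big([v]_\beta+\max_{d\le\ell}|v^{(d)}(0)|\Big).$$

# 3 Kink estimation on a budget

## 3.1 One round

A round takes a pilot $\tilde\theta\in[0,1]$, its nominal accuracy $\eta$, and a bandwidth $h\ge n^{-1/(2\beta+1)}$. Put $w=\max(\eta,h)$.

**(a) Sampling step.** For $1\le j\le 1/h$ let
$$I_j=((j-1)h,jh],\qquad \lambda_j=1+|jh-\tilde\theta|/w .$$
Call $j$ *active* if $\lambda_j\le h^{-(s-1)/2}$. On each active cell compute the $k_j$-point fit $\hat g_j$, where
$$k_j=\lfloor h^{-2\beta}\lambda_j^{-2}/R_*\rfloor .$$
For small $h$ we have $\ell+1\le k_j\le nh/R_*$. Since $\sum_j\lambda_j^{-2}\le2(1+w/h)$, the number of observations read is at most
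$$4wh^{-2\beta-1}/R_*. \tag{5}$$
Letting $k_j$ decay polynomially protects against a poor pilot at no logarithmic cost.

**(b) Localisation step.** Among those $j$ for which $j-2,\dots,j+2$ are all active, let $\hat\jmath$ maximise
$$\Gamma_j=|\hat g_{j+1}^{(\alpha)}(jh)-\hat g_{j-1}^{(\alpha)}(jh)| .$$
If there is no such $j$, return $\hat\theta=\tilde\theta$ and $\hat g=\hat D=0$.

**(c) Zero-crossing step.** Set $\hat g=\hat g_{\hat\jmath-2}$ and $\hat D=\hat g_{\hat\jmath+2}-\hat g_{\hat\jmath-2}$. Let $\hat\theta$ minimise $|\hat D^{(\alpha-1)}|$ over a regular $h^s$-net of $I_{\hat\jmath-1}\cup I_{\hat\jmath}\cup I_{\hat\jmath+1}$.

We measure the error of the round by
$$T=\frac{|\hat\theta-\theta|}{h^s}+\max_{d\le\ell}\ \sup_{|x-\theta|\le3h}\frac{|(\hat g-g)^{(d)}(x)|+|(\hat D-D)^{(d)}(x)|}{h^{\beta-d}} .$$

**Proposition 1.** *Suppose that $\tilde\theta$ is independent of the errors on the subgrid used, and that $\|\tilde\theta-\theta\|_\nu\le A_\nu\eta$ for all $\nu\ge1$. There is $h_0>0$ such that, for $n^{-1/(2\beta+1)}\le h\le h_0$ and all $z,\nu\ge1$,*
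$$P_f(T>z)\le C_\nu(z^{-\nu}+h^\nu),\qquad \|\hat\theta-\theta\|_\nu\le C_\nu h^s .$$
*The constants $C_\nu$ may also depend on the sequence $(A_\nu)$.*

## 3.2 Several rounds

For $R\le R_*$, start from $\hat\theta_0=1/2$ and $\eta_0=1$. Round $r$ applies steps (a)–(c) with pilot $\hat\theta_{r-1}$, accuracy $\eta_{r-1}$ and bandwidth $h_r$, where
$$h_r=\max\Big\{n^{-1/(2\beta+1)},\ (4/m)^{1/(2\beta)},\ (4\eta_{r-1}/m)^{1/(2\beta+1)}\Big\},\qquad \eta_r=h_r^s . \tag{6}$$
By (5), each round reads at most $m/R_*$ observations. If $m$ is too small for the fits to be defined, return $1/2$. This is the estimator of Theorem 1.

## 3.3 An efficient last round

Under the assumptions of Theorem 3, put
$$H=m^{-1/(2s)},\qquad \varepsilon=\max\{1/\log m,\ (m/(nH))^{1/2}\},\qquad h=\varepsilon H .$$
Since $m/(nH)=(m/m_*)^{(2s+1)/(2s)}\to0$, we have $\varepsilon\to0$ and $nh/m\ge1/\varepsilon\to\infty$.

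Run $R_*-1$ rounds of Section 3.2 with budget $\lfloor\varepsilon m\rfloor$, and call the result $\tilde\theta$. The last round uses the remaining subgrid as follows.

1. Compute the $\lfloor\varepsilon m\rfloor$-point fits $\hat g_-$ on $(\tilde\theta-2H,\tilde\theta-H]$ and $\hat g_+$ on $(\tilde\theta+H,\tilde\theta+2H]$.
2. Read $k'=\lfloor(1-3\varepsilon)m/2\rfloor$ points in each of $(\tilde\theta-2h,\tilde\theta-h]$ and $(\tilde\theta+h,\tilde\theta+2h]$. Let $e_-$ and $e_+$ be the respective averages of $Y_i-\hat g_-(x_i)$ and $Y_i-\hat g_+(x_i)$.
3. Put $D^*=\hat g_++e_+-\hat g_--e_-$. Let $\hat\theta$ minimise $|D^*|$ over a regular $m^{-1}$-net of $[\tilde\theta-2h,\tilde\theta+2h]$.

If one of these intervals leaves $(0,1]$, return $\tilde\theta$. For large $m$ this is an $(m,R_*)$-procedure. It is the estimator of Theorem 3.

# 4 Cost and scope

## 4.1 Implementation

A $k$-point fit takes $O(k)$ operations. The net in step (c) has $O(h^{1-s})$ points, and $h^{1-s}\le h^{-2\beta}\le m$ by (6). Hence Section 3.2 takes $O(m)$ operations. Table 1 lists some cases of (4).

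*Table 1: Rates and budgets.*

| $\alpha$ | $s$ | full-sample rate | $m_*$ | $R_*$ | rate for $m\le m_*$, $R\ge R_*$ |
|---|---|---|---|---|---|
| 1 | 5/4 | $n^{-5/14}$ | $n^{5/7}$ | 3 | $m^{-1/2}$ |
| 1 | 2 | $n^{-2/5}$ | $n^{4/5}$ | 2 | $m^{-1/2}$ |
| 1 | 3 | $n^{-3/7}$ | $n^{6/7}$ | 2 | $m^{-1/2}$ |
| 2 | 2 | $n^{-2/7}$ | $n^{6/7}$ | 2 | $m^{-1/3}$ |

## 4.2 Concluding remarks

Theorem 2 is proved by feeding a synthetic sample to a nearly minimax full-sample estimator. The construction uses $\sigma$ and the parameters of $\mathcal F$. It saves observations, but we make no claim about its running time. Multiple kinks, vanishing jumps and numerical performance are not studied here.

# 5 Mathematical appendix

**Proof of Lemma 1.** Rescale $I$ to $(0,1]$, and let $y_i$ be the rescaled points. Put $u(y)=(1,y,\dots,y^\ell)^\top$ and $G=k^{-1}\sum u(y_i)u(y_i)^\top$.

For the points $0,1/(k-1),\dots,1$, the corresponding matrix is positive definite for each $k\ge\ell+1$ and has a positive definite limit. Our points are an affine image of these, with slope in $[1/4,1]$ and offset in $[0,1]$. Hence $\|G^{-1}\|\le C$.

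Let $\pi$ be the Taylor polynomial of $\phi$ of degree $\ell$ at the midpoint of $I$. Within $6h$ of $I$ we have $|(\phi-\pi)^{(d)}|\le Ch^{\beta-d}$. In the rescaled variable, $\hat g_I-\pi$ has coefficient vector
$$G^{-1}k^{-1}\sum u(y_i)\{(\phi-\pi)(x_i)+\sigma\xi_i\}.$$
Its norm is at most $C(h^\beta+k^{-1/2}V)$, where $V=|k^{-1/2}\sum u(y_i)\xi_i|$ is the norm of a centred Gaussian vector with bounded covariance. Each differentiation in $x$ contributes a factor $h^{-1}$. ∎

**Proof of Lemma 2.** By (2),
$$D^{(\alpha-1)}(t)=J_\alpha(t-\theta)+O((t-\theta)^2). \tag{7}$$
For small $c_0$ this gives $\frac a2|t-\theta|\le|D^{(\alpha-1)}(t)|\le2M|t-\theta|$ on $A$. Comparing $\hat\theta$ with a net point within $\delta$ of $\theta$ yields
$$\tfrac a2|\hat\theta-\theta|\le2M\delta+2\sup_A|(\hat D-D)^{(\alpha-1)}|. \qquad ∎$$

**Proof of Lemma 3.** Write $\chi=\chi_N$, $\gamma=\beta-\ell\in(0,1]$ and $K=[v]_\beta+\max_{d\le\ell}|v^{(d)}(0)|$. Taylor's formula gives $|v^{(d)}(y)|\le CK(1+|y|)^{\beta-d}$.

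The derivatives of the summands of $\chi$ have non-overlapping supports. So, for $1\le d\le\ell+1$, $\chi^{(d)}$ vanishes on $[-1,1]$ and satisfies $|\chi^{(d)}(y)|\le CN^{-1}|y|^{-d}$.

By Leibniz' rule, $(\chi v)^{(\ell)}=\chi v^{(\ell)}+r$, where $r$ is $C^1$ and $|r'(y)|\le CKN^{-1}|y|^{\gamma-1}$. Integration gives $|r(y)-r(y')|\le CKN^{-1}|y-y'|^\gamma$.

For the main term, let $|y|\le|y'|$ and $u=\max(1,|y|)$. Since $\chi$ is even,
$$|\chi(y')-\chi(y)|\le\frac CN\log\Big(1+\frac{|y-y'|}u\Big)\le\frac{C}{N\gamma}\,\frac{|y-y'|^\gamma}{u^\gamma}.$$
Also $|v^{(\ell)}(y)|\le CKu^\gamma$. Therefore
$$|\chi v^{(\ell)}(y')-\chi v^{(\ell)}(y)|\le|v^{(\ell)}(y')-v^{(\ell)}(y)|+|v^{(\ell)}(y)|\,|\chi(y')-\chi(y)|\le\Big([v]_\beta+\frac{CK}N\Big)|y-y'|^\gamma. \qquad ∎$$

**Proof of Proposition 1.** Let $\theta\in I_{j_0}$. If $h_0\le b/5$, all cells with $|j-j_0|\le3$ exist. For these cells,
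$$\lambda_j\le U:=5+|\tilde\theta-\theta|/w,$$
and $U$ has bounded moments of every order.

Condition on $\tilde\theta$. For each active $j\ne j_0$, Lemma 1 applies with $\phi=g$ if $j<j_0$ and with $\phi=g+D$ if $j>j_0$. Within $6h$ of $I_j$ it gives
$$|(\hat g_j-\phi)^{(d)}|\le Ch^{\beta-d}\lambda_j(1+V_j). \tag{8}$$
Set $V_j=0$ for all other $j$, and let
$$\Omega=\{U\le h^{-(s-1)/2},\ \max_jV_j\le h^{-(s-1)/4}\}.$$
There are at most $1/h$ cells, so Markov's inequality with high moments gives $P_f(\Omega^c)\le C_\nu h^\nu$ for every $\nu$.

On $\Omega$, the index $j_0$ is a candidate in step (b). Since $\beta-\alpha=s-1$, the bound (8) with $d=\alpha$ is at most $Ch^{(s-1)/4}$. Hence
$$\Gamma_{j_0}\ge a-Ch-Ch^{(s-1)/4},\qquad \Gamma_j\le Ch^{(s-1)/4}\quad\text{if }|j-j_0|\ge2 .$$
For small $h_0$ this forces $|\hat\jmath-j_0|\le1$. The cells $\hat\jmath\pm2$ then lie on opposite sides of $\theta$, and the search interval in step (c) contains $\theta$. By (8) and Lemma 2, using $\beta-(\alpha-1)=s$,
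$$T\mathbf 1_\Omega\le CU\Big(1+\max_{|j-j_0|\le3}V_j\Big).$$
The right side has bounded moments of every order, which proves the tail bound. The moment bound follows because $|\hat\theta-\theta|\le1$ on $\Omega^c$. ∎

**Proof of Theorem 1.** For $R\ge R_*$, the last term of (4) is at most the second. So in the upper bound, and in the lower bound $m^{-\rho_R}$, we may assume $R\le R_*$.

*Upper bound.* The claim is trivial for bounded $m$. For large $m$, all bandwidths (6) are below $h_0$. Proposition 1 then gives $\|\hat\theta_r-\theta\|_\nu\le C_\nu\eta_r$ for all $\nu$, by induction on $r$.

Let $e=\max(n^{-q},m^{-s/(2\beta)})$. Since $e\ge m^{-\rho_\infty}=m^{-q/(1-q)}$, we have $(e/m)^q\le e$. By (6), $\eta_r\le C\{e+(\eta_{r-1}/m)^q\}$. A second induction gives
$$\eta_r\le C(e+m^{-\rho_r}). \tag{9}$$
The operation count is in Section 4.1.

*Lower bound: the prior.* Let
$$\tau(x)=a\,x_+^\alpha/\alpha!,\qquad \tau_h(x)=\tau(x)\psi(x/h),\qquad S_h=\tau-\tau_h .$$
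The function $S_1$ is smooth, and $S_1^{(\ell+1)}$ has compact support. By scaling, $[S_h']_\beta\le Ch^{-s}$, and $\tau_h$ is Lipschitz with constant $Ch^{\alpha-1}$.

Take $1\ge h_1\ge\dots\ge h_R>0$, and put $\eta_0=1$ and $\eta_r=h_r^s$. Let $U_0,\dots,U_R$ be independent and uniform on $[-1,1]$. For a small $c>0$ define
$$\theta_r=\tfrac12+c\sum_{k\le r}\eta_kU_k,\qquad f_0=\tau(\cdot-\theta_0),\qquad f_r=f_{r-1}+\tau_{h_r}(\cdot-\theta_r)-\tau_{h_r}(\cdot-\theta_{r-1}).$$
In the rest of this proof $C$ does not depend on $c$. We have
$$f_R=\tau(\cdot-\theta_R)+\sum_{r=1}^R\{S_{h_r}(\cdot-\theta_{r-1})-S_{h_r}(\cdot-\theta_r)\}.$$
Each summand has seminorm at most $C|\theta_r-\theta_{r-1}|h_r^{-s}\le Cc$. For small $c$, therefore, $f_R\in\mathcal F$, with change-point $\theta_R$. The Lipschitz bound on $\tau_h$ also gives
$$|f_R(x)-f_{r-1}(x)|\le Cc\,h_r^\beta\,\mathbf 1\{|x-\theta_{r-1}|\le3h_r\}. \tag{10}$$

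*The term $m^{-\rho_R}$.* Choose $h_r=(\eta_{r-1}/m)^{1/(2\beta+1)}$, so that $\eta_r=m^{-\rho_r}$. Fix an $(m,R)$-procedure. Let $\mathbb P$ be the joint law of the $U_r$, the randomisation and the data read, when the regression function is $f_R$. Let $\mathbb Q$ be the corresponding law when the observations in round $r$ have mean $f_{r-1}$ instead.

Under $\mathbb Q$, the variable $U_{r-1}$ is independent of $(B_r,U_0,\dots,U_{r-2})$. Each point of $B_r$ thus lies within $3h_r$ of $\theta_{r-1}$ with conditional probability at most $3h_r/(c\eta_{r-1})$. The chain rule for Kullback–Leibler divergence and (10) give
$$\mathrm{KL}(\mathbb Q,\mathbb P)=\frac1{2\sigma^2}\sum_{r=1}^RE_{\mathbb Q}\sum_{i\in B_r}(f_R-f_{r-1})^2(x_i)\le C\sum_{r=1}^R\frac{c\,m\,h_r^{2\beta+1}}{\eta_{r-1}}\le Cc .$$
Under $\mathbb Q$, the variable $U_R$ is independent of $(\hat\theta,\theta_{R-1})$. So the event $|\hat\theta-\theta_R|\ge c\eta_R/2$ has $\mathbb Q$-probability at least $1/2$. By Pinsker's inequality, its $\mathbb P$-probability is at least $1/4$ for small $c$. The maximal risk is therefore at least a constant times $m^{-\rho_R}$.

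*The other two terms.* Use the prior with one level, and take $h_1=\max(n^{-1/(2\beta+1)},m^{-1/(2\beta)})$. Allow the procedure any number of rounds. Let all observations have mean $f_1$ under $\mathbb P$ and $f_0$ under $\mathbb Q$. By (10),
$$\mathrm{KL}(\mathbb Q,\mathbb P)\le Cc^2h_1^{2\beta}\min(m,6nh_1+1)\le Cc^2 .$$
The same argument gives a lower bound of order $h_1^s=e$. ∎

**Proof of Theorem 2.** A full-sample estimator can imitate any procedure, so the ratio is at least 1.

For the converse, put $h=n^{-1/(2\beta+1)}$. Then $m_*=nh=h^{-2\beta}$, and $\mathcal R(n)\asymp h^s$ by Theorem 1. Let $\theta^*$ be a full-sample estimator with maximal risk $(1+o(1))\mathcal R(n)$. Fix $\kappa\in(0,1)$ and $z\ge1$. Below, $C$ may depend on $\kappa$ but not on $z$ or $N$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\kappa,z,N$, and are uniform over $\mathcal F$.

*Step 1: a pilot fit.* Let $\zeta_i,\zeta_i'$ be auxiliary independent $N(0,1)$ variables, and let $\mu=(\kappa^{-2}-1)^{1/2}$. Put
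$$Y_i'=Y_i+\sigma\zeta_i/\mu,\qquad Y_i''=Y_i-\sigma\mu\zeta_i .$$
These are two independent samples with regression function $f$, and $Y''_i$ has variance $\sigma^2/\kappa^2$. Reading $Y_i$ reveals both.

Apply Section 3.2 to $Y'$, with budget $\lceil4m_*\rceil$ and $R_*$ rounds. By (3) and (9), $\eta_{R_*-1}=o(h)$, so $h_{R_*}=h$ for large $n$. We use the following notation.

- $\tilde\theta$ is the estimate after $R_*-1$ rounds.
- $\hat g$, $\hat D$ and $T$ refer to the last round.
- $\check\theta$ is the last estimate, projected onto $[b,1-b]$.
- $\check J$ is a coordinatewise nearest point of $\mathcal J$ to $(\hat D^{(j)}(\check\theta))_{j=\alpha}^\ell$.

For given $f$, the event $\Omega=\{T\le z,\ |\tilde\theta-\theta|\le h/2\}$ depends only on $Y'$. By Proposition 1,
$$P_f(\Omega^c)\le C_\nu z^{-\nu}+o(1). \tag{11}$$
On $\Omega$, for large $n$,
$$|\check\theta-\theta|\le zh^s\le h/2,\qquad |\check J_j-J_j|\le Czh^{\beta-j}. \tag{12}$$

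Put $\bar\theta=\kappa\theta+(1-\kappa)\check\theta$ and $\bar J=\kappa J+(1-\kappa)\check J$. Let $\check D$ and $\bar D$ be the polynomials in (2) with parameters $(\check\theta,\check J)$ and $(\bar\theta,\bar J)$. A superscript $+$ means that the polynomial is set to zero to the left of its own change-point. The pilot fit is $\check f=\hat g+\check D^+$.

*Step 2: a synthetic sample.* Let $\chi(x)=\chi_N((x-\tilde\theta)/h)$, with $N=N(\kappa,z)$ chosen in Step 3. During the last round, also read every observation with $|x_i-\tilde\theta|\le2^Nh$. The total number read is $O(m_*)$, which is at most $m$ for large $n$. For all $i\le n$ we can now compute
$$Z_i=\check f(x_i)+\kappa\chi(x_i)\{Y_i''-\check f(x_i)\}+\sigma\{1-\chi(x_i)^2\}^{1/2}\zeta_i' .$$
Given $Y'$, the $Z_i$ follow model (1) with noise level $\sigma$ and regression function $F=\check f+\kappa\chi(f-\check f)$.

*Step 3: a nearby member of $\mathcal F$.* Work on $\Omega$, and define
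$$\bar f=\bar g+\bar D^+,\qquad \bar g=\hat g+\kappa\chi(g-\hat g)+(1-\chi)(\check D^+-\bar D^+).$$
The points $\check\theta$ and $\bar\theta$ lie within $h$ of $\tilde\theta$, where $\chi=1$. So the last term of $\bar g$ vanishes for $x\le\tilde\theta+h$, and it equals $(1-\chi)(\check D-\bar D)$ for $x\ge\tilde\theta$. Consider the rescaled functions
$$v_1(y)=h^{-\beta}(g-\hat g)(\tilde\theta+hy),\qquad v_2(y)=h^{-\beta}(\check D-\bar D)(\tilde\theta+hy).$$
This rescaling preserves $[\cdot]_\beta$. We have $[v_1]_\beta\le L$ and $|v_1^{(d)}(0)|\le z$ for $d\le\ell$.

By (12), $v_2$ is a polynomial of degree at most $\ell$ that is bounded by $Cz$ on $[-1,1]$. Hence $[v_2]_\beta=0$ and $|v_2^{(d)}(0)|\le Cz$. Lemma 3 gives
$$[\bar g]_\beta\le\kappa[\chi_Nv_1]_\beta+[\chi_Nv_2]_\beta\le\kappa L+C(L+z)/N .$$
Choose $N$ so that the right side is at most $L$. For large $n$, (12) shows that $\check J_\alpha$ and $J_\alpha$ have the same sign, so $\bar J\in\mathcal J$. Also $\bar\theta\in[b,1-b]$. Thus $\bar f\in\mathcal F$, with change-point $\bar\theta$.

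*Step 4: $F$ and $\bar f$ cannot be distinguished.* Direct calculation gives
$$F-\bar f=\chi\{\kappa D^++(1-\kappa)\check D^+-\bar D^+\}.$$
Fix $x$ in the support of $\chi$, and let $\varphi_j(t)=(x-t)_+^j/j!$. The expression in braces is the sum over $\alpha\le j\le\ell$ of
$$\bar J_j\{\kappa\varphi_j(\theta)+(1-\kappa)\varphi_j(\check\theta)-\varphi_j(\bar\theta)\}+\kappa(1-\kappa)(J_j-\check J_j)\{\varphi_j(\theta)-\varphi_j(\check\theta)\}.$$
Here $|x-\theta|=O(h)$, so (12) gives the following bounds.

- The second term is $O(h^{\beta-j}h^{j-1}h^s)=O(h^{\beta+s-1})$.
- For $j\ge2$, the first term is $O(h^{j-2}h^{2s})=O(h^{\beta+s-1})$.
- The index $j=1$ occurs only if $\alpha=1$. The first term then vanishes unless $x$ lies between $\theta$ and $\check\theta$, where it is $O(h^s)$.

Since $nh^{2\beta+1}=1$,
$$\sum_i(F-\bar f)^2(x_i)=O(nh\cdot h^{2\beta+2s-2})+\mathbf 1_{\{\alpha=1\}}\,O\big((nh^s+1)h^{2s}\big)=O(h^{s-1}).$$
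On $\Omega$, the conditional law of $Z$ given $Y'$ is therefore within $o(1)$ of $P_{\bar f}$ in total variation.

*Step 5: the estimator.* Let $\hat\theta$ be the projection of $\{\theta^*(Z)-(1-\kappa)\check\theta\}/\kappa$ onto $[\check\theta-zh^s,\check\theta+zh^s]$. On $\Omega$ this interval contains $\theta$, so
$$|\hat\theta-\theta|\le\min\{|\theta^*(Z)-\bar\theta|/\kappa,\ 2zh^s\}.$$
By Steps 3 and 4, on $\Omega$,
$$E_f(|\hat\theta-\theta|^p\mid Y')\le\kappa^{-p}\mathcal R(n)^p+o(h^{sp}).$$
On $\Omega^c$ we use $|\hat\theta-\theta|\le zh^s+|\check\theta-\theta|$. The Cauchy–Schwarz inequality, Proposition 1 and (11) with $\nu=2p+2$ give
$$E_f|\hat\theta-\theta|^p\mathbf 1_{\Omega^c}\le(C/z+o(1))h^{sp}.$$
Consequently
$$\limsup_{n\to\infty}\{\mathcal R(n,m,R)/\mathcal R(n)\}^p\le\kappa^{-p}+C/z .$$
Let $z\to\infty$ and then $\kappa\to1$. ∎

**Proof of Theorem 3.** *Upper bound.* We analyse the estimator of Section 3.3. All bounds are uniform over $\mathcal F$.

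For large $m$ we have $n^{-q}\le m^{-1/2}$. By (3), both $1/2$ and $\rho_{R_*-1}$ exceed $1/(2s)$. Since $\varepsilon\ge1/\log m$, (9) gives $\|\tilde\theta-\theta\|_\nu\le C_\nu m^{-c}h$ for some $c>0$ and all $\nu$. The event $|\tilde\theta-\theta|>h$ thus has probability $O(m^{-\nu})$ for every $\nu$, and it may be ignored.

Condition on $\tilde\theta$ with $|\tilde\theta-\theta|\le h$, and put $A=[\tilde\theta-2h,\tilde\theta+2h]$. Let $u_-=\hat g_--g$ and $u_+=\hat g_+-g-D$. By Lemma 1 with $d=1$, the oscillation of $u_\pm$ on $A$ is at most
$$C\frac hH\{H^s+(\varepsilon m)^{-1/2}V_\pm\}\le C(\varepsilon/m)^{1/2}(1+V_\pm).$$
Let $\bar u_\pm$ and $\bar\xi_\pm$ be the averages of $u_\pm(x_i)$ and $\xi_i$ over the two sets of $k'$ points. Then $e_\pm=\sigma\bar\xi_\pm-\bar u_\pm$, and so
$$D^*=D+W+\Delta,\qquad W=\sigma(\bar\xi_+-\bar\xi_-)\sim N(0,2\sigma^2/k'), \tag{13}$$
where $\Delta=(u_+-\bar u_+)-(u_--\bar u_-)$. The oscillation bound gives $\|\sup_A|\Delta|\|_\nu=o(m^{-1/2})$ for all $\nu$. By Lemma 2, $\|\hat\theta-\theta\|_\nu=O(m^{-1/2})$ for all $\nu$.

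Since $h\sqrt m\to\infty$, the point $\theta-W/J_1$ lies in $A$ with probability tending to one. By (7) and (13), $D^*=o_P(m^{-1/2})$ at the net point nearest to it. Hence $D^*(\hat\theta)=o_P(m^{-1/2})$. Applying (7) and (13) again,
$$J_1(\hat\theta-\theta)=-W+o_P(m^{-1/2}).$$
As $m\operatorname{Var}W\to4\sigma^2$, this proves asymptotic normality. The higher moment bounds give $mJ_1^2E_f(\hat\theta-\theta)^2\to4\sigma^2$ uniformly, and $|J_1|\ge a$.

*Lower bound.* The functions $f_t(x)=a|x-t|/2$, for $t\in[b,1-b]$, belong to $\mathcal F$. Any procedure may be viewed as reading exactly $m$ observations, one at a time.

Given the randomisation, the likelihood is a product of $m$ Gaussian densities and is absolutely continuous in $t$. For $t$ off the grid, the score is $(a/2\sigma)\sum_{k\le m}\pm\xi_{i_k}$, where the indices and signs are determined by the past. It has mean zero and variance $ma^2/(4\sigma^2)$.

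Take a smooth prior density on $[b,1-b]$ that vanishes at both ends and has finite Fisher information $I_0$. Under these conditions the van Trees inequality (Gill and Levit, 1995) states that the Bayes mean square error is at least the reciprocal of the average Fisher information plus $I_0$. Thus, for every $R\le\infty$,
$$\mathcal R(n,m,R)^2\ge\frac1{ma^2/(4\sigma^2)+I_0}=(1+o(1))\frac{4\sigma^2}{a^2m}. \qquad ∎$$
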